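# Optimal Adaptation to an Unknown Variation Budget in Non-stationary CMDPs without Strict Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes (CMDPs) whose rewards, utilities and transitions drift over $M$ episodes. For linear kernel CMDPs, Ding and Lavaei proved dynamic regret and constraint violation of order $M^{3/4}$. Their algorithm is tuned to the variation budget and needs either local variation budgets or a strict feasibility margin. We assume only that every episode is feasible and that the unknown total variation $B$ lies below a ceiling $\bar B$, which may be very loose. We bound both quantities by

$$B^{1/3}M^{2/3}+\bar B^{1/5}M^{3/5}+\bar B^{2/3}M^{1/3},$$

up to logarithms and a polynomial in the dimension and horizon, and we prove that all three terms are necessary. In particular, a single algorithm attains the minimax rate $B^{1/3}M^{2/3}$ for every $1\le B\le M^{1/3}$, and the upper end of this range cannot be raised by any power of $M$. The algorithm estimates its own cumulative prediction error and uses the estimate to set both its exploration and its dual step size.

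## 1 Introduction

A CMDP asks an agent to maximize expected reward while keeping expected utility above a threshold (Altman 1999). Ding and Lavaei (2022) studied the case where rewards, utilities and transitions all change between episodes. Their method takes as input bounds on the variation of the model and of the optimal policies, and its guarantees scale with these inputs. It also needs either the variation of the constraint inside every epoch or a uniform Slater margin. They ask whether knowledge of the budgets can be relaxed, as Wei and Luo (2021) did for unconstrained problems.

Without a Slater margin, the constrained optimum is discontinuous in the model. A fluctuation too small to track can make a highly rewarding policy feasible. The agent must therefore tolerate some violation whenever it cannot rule out such fluctuations. We determine how much.

- **Upper bound.** Given only feasibility and a ceiling $\bar B\ge B$, we obtain the minimax rate for the true variation $B$, plus the additive price
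$$\Psi:=\bar B^{1/5}M^{3/5}+\bar B^{2/3}M^{1/3}.$$
No local budget, Slater margin or variation of optimal policies appears.
- **Lower bound.** Every algorithm with nontrivial regret up to variation $\bar B$ has violation $\Omega(\Psi)$ on some stationary instance, and $\Omega(B^{1/3}M^{2/3}+\Psi)$ at variation $B$.
- **Range of free adaptation.** Up to logarithms, not knowing $B$ costs nothing exactly when $B\gtrsim\max\{\bar B^{3/5}M^{-1/5},\bar B^2/M\}$. Adaptation to all sublinear budgets at once is impossible.

| Result | Setting | Further knowledge | Larger of regret and violation |
|---|---|---|---|
| Ding and Lavaei | Linear kernel, tabular | local budgets, $\bar B_\star$ | $(\bar B+\bar B_\star)^{1/3}M^{3/4}$ |
| Ding and Lavaei | Linear kernel | margin $\gamma$, $\bar B_\star$ | $\gamma^{-1}(\bar B+\bar B_\star)^{1/3}M^{3/4}$ |
| Ding and Lavaei | Tabular | margin $\gamma$, $\bar B_\star$ | $\gamma^{-1}(\bar B+\bar B_\star)^{1/3}M^{2/3}$ |
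| Theorem 3 | Linear kernel, tabular | none | $B^{1/3}M^{2/3}+\Psi$ |
| Theorem 4 (lower bound) | Two states, two actions | none | $B^{1/3}M^{2/3}+\Psi$ |

*Table 1. Guarantees for algorithms given the ceiling $\bar B$. Logarithms, dimension and horizon are suppressed. The quantity $\bar B_\star$ bounds the variation of the optimal policies.*

Our results are statistical. The dependence on dimension and horizon is larger than that of Ding and Lavaei, and we make no claim about running time.

### 1.1 Related work

**Non-stationary RL.** The rate $B^{1/3}M^{2/3}$ goes back to Besbes, Gur and Zeevi (2014) for bandits. Zhong et al. (2021) prove the corresponding lower bound for linear kernel MDPs. Wei and Luo (2021) attain the rate without prior knowledge in several unconstrained models. Theorem 4 shows that this is impossible under a constraint that is merely feasible.

**CMDP.** The closest work besides Ding and Lavaei is Wei et al. (2023). For unknown budgets and under Slater's condition, they obtain zero violation for large $M$. Their regret is of order $M^{8/9}$ in tabular CMDPs and $M^{7/8}$ in linear CMDPs, and they note that the latter can be lowered to $M^{3/4}$. Stradi et al. (2024, 2026) measure non-stationarity by cumulative distance from a fixed model, which a single change can make linear in $M$. Si Salem (2026) studies untuned dynamic regret in multi-armed bandits with time-varying constraints.

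**Techniques.** Several ingredients come from earlier work.

- Exploration uses inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020) over policy covers (Foster et al. 2021), built from barycentric spanners (Awerbuch and Kleinberg 2008).
- The dual update is a form of the exponential potential of Sinha and Vaze (2024). Sarkar and Sinha (2026) combine such potentials with inverse gap weighting when a bound on the regression error is known.
- Estimation combines value-targeted regression (Ayoub et al. 2020) with the intersection of confidence sets (Goldenshluger and Nemirovski 1997).
- Estimating one's own squared error underlies honest adaptive confidence sets (Li 1989; Robins and van der Vaart 2006) and the model selection method of Foster, Krishnamurthy and Luo (2019). We remove the noise variance by differencing, as in Rice (1984).
- The first term of $\Psi$ corresponds to the classical nonparametric testing rate (Ingster and Suslina 2003).

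## 2 Preliminaries

**Model.** The state space $\mathcal S$ is measurable and the action space $\mathcal A$ is finite. Each episode $m\in[M]$ starts at a fixed state $x_1$. At step $h\in[H]$ the agent takes an action $a_h$. It observes $r_h^m(x_h,a_h),g_h^m(x_h,a_h)\in[0,1]$ and $x_{h+1}\sim\mathbb P_h^m(\cdot\mid x_h,a_h)$. The sequence of models is arbitrary but fixed in advance. Policies are Markov and may be randomized. For $\diamond\in\{r,g\}$, let $V_\diamond^{\pi,m}$ be the expected total of $\diamond$ under $\pi$ in episode $m$.

**Constrained MDP.** The thresholds $b_1,\dots,b_M\in[0,H]$ are known and may vary arbitrarily. The policy $\pi^{\star,m}$ maximizes $V_r^{\pi,m}$ subject to $V_g^{\pi,m}\ge b_m$.

**Performance metrics.** If the agent plays $\pi^m$ in episode $m$, then

$$\mathrm{DR}(M)=\sum_{m=1}^M\big(V_r^{\pi^{\star,m},m}-V_r^{\pi^m,m}\big),\qquad \mathrm{CV}(M)=\Big[\sum_{m=1}^M\big(b_m-V_g^{\pi^m,m}\big)\Big]_+.$$

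**Linear function approximation.** We use the model of Ding and Lavaei, including the normalization of $\varphi$ used in their proofs.

**Assumption 1 (Linear kernel CMDP).** For known maps $\psi,\varphi$ into $\mathbb R^d$ and unknown vectors of norm at most $\sqrt d$,

$$\mathbb P_h^m(x'\mid x,a)=\langle\psi(x,a,x'),\theta_h^m\rangle,\qquad \diamond_h^m(x,a)=\langle\varphi(x,a),\theta^m_{\diamond,h}\rangle .$$

Moreover, $\|\varphi(x,a)\|_2\le1$. For every measurable $U:\mathcal S\to[0,1]$, the vector $\phi_U(x,a)=\int\psi(x,a,x')U(x')\,dx'$ has norm at most $\sqrt d$.

Stack the $3H$ parameter vectors, called *components*, into $\theta^m\in\mathbb R^D$, where $D=3dH$. For a component $c$, let $\Theta_c$ be the set of vectors of norm at most $\sqrt d$ that define a transition kernel or a $[0,1]$-valued function, as appropriate. Put $\Theta=\prod_c\Theta_c$. We write $\mathbb E^{\theta,\pi}$ for expectation over one episode in model $\theta$, and $v_\diamond(\theta,\pi)\in[0,1]$ for the value divided by $H$.

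**Variation budget.** Let $\|\theta\|=\sum_c\|\theta_c\|_2$. For an interval $I$ of episodes, set

$$\Delta(I)=\sum_{m:\ m-1,\,m\in I}\|\theta^m-\theta^{m-1}\|,\qquad B=\Delta([M]).$$

Thus $B$ is the budget $B_\Delta$ of Ding and Lavaei. Let $N_{\rm sw}$ be the number of $m$ with $\theta^m\ne\theta^{m-1}$. The agent knows neither $B$ nor $N_{\rm sw}$.

## 3 Assumption on the time-varying constraints

**Assumption 2 (Feasibility and a ceiling).** The constrained problem of every episode is feasible. The agent is given $\bar B\in[1,M]$ with $B\le\bar B$.

A single policy that meets the constraint with equality is enough for feasibility. Nothing is assumed about when the variation occurs.

## 4 Safe exploration under unknown non-stationarity

Fix a failure probability $\delta\in(0,1)$ and set

$$n=2\Big\lceil\frac{\Psi}{2\bar B}\Big\rceil,\qquad \ell=\lceil\tfrac12\log_2M\rceil,\qquad N=3Hd(d+1)(\ell+1),\qquad L=\log\frac{9NM^2}{\delta}.$$

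We have $\Psi\ge\bar B$, $\Psi^5\ge\bar BM^3$ and $\Psi^3\ge\bar B^2M$. It follows that

$$n\le n\bar B\le3\Psi,\qquad \max\{1,\ \sqrt{M/n},\ \bar B/n\}\le\Psi^2/M. \tag{1}$$

### 4.1 High-level idea

Time is divided into *epochs* of $n$ episodes, and alarms divide each epoch into *runs*. During a run, the agent keeps a reference model $\hat\theta$ fixed and draws policies that test it. Inside an epoch, only the average prediction error needs to be controlled, because drift around that average costs $O(n\bar B)$ overall.

The average error may be undetectable in any single epoch. Nevertheless, the sum of its squares over all epochs can be estimated accurately. This estimate determines an exploration scale $\epsilon$, which in turn sets the dual step size.

### 4.2 Policy selection

A *measurement* $\omega$ at step $h$ is a feature–response pair of one of the following forms:

- $\big(\phi_U(x_h,a_h),\,U(x_{h+1})\big)$ for some $U:\mathcal S\to[0,1]$, attached to the component $\theta_h$;
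- $\big(\varphi(x_h,a_h),\text{ the observed value of }\diamond\big)$, attached to the component $\theta_{\diamond,h}$.

Write $y_\omega$ for the response, and $\Phi_\omega\in\mathbb R^D$ for the feature placed in its component with zeros elsewhere. In model $\theta$, the conditional mean of $y_\omega$ is $\langle\Phi_\omega,\theta\rangle\in[0,1]$.

A *statistic* at step $h$ is either such a response or a known $[0,1]$-valued function of $(x_h,a_h)$. A *probe* is a policy together with a statistic.

A *spanner* of a bounded set in a $d$-dimensional space is a list of $d$ of its elements that represents every element with coefficients in $[-2,2]$. Spanners exist by Lemma 13.

Given $\hat\theta\in\Theta$, a multiplier $\lambda\ge1$, a scale $\epsilon\ge M^{-1/2}$ and a threshold $\bar b\in[0,1]$, define

$$J(\theta,\pi)=\frac{v_r(\theta,\pi)-\lambda[\bar b-v_g(\theta,\pi)]_+}{1+\lambda},\qquad \operatorname{gap}(\pi)=\sup_{\pi'}J(\hat\theta,\pi')-J(\hat\theta,\pi)\in[0,1].$$

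For $l=0,\dots,\ell$, let $\Pi_l=\{\pi:\operatorname{gap}(\pi)\le2^l\epsilon\}$. Then $\Pi_0$ is nonempty and $\Pi_\ell$ contains all policies.

For each level $l$ and component $c$, choose $d$ pairs $(\pi,\omega)$ that give a spanner of

$$\{\mathbb E^{\hat\theta,\pi}\Phi_\omega:\ \pi\in\Pi_l,\ \omega\text{ attached to }c\}.$$

Let $\vartheta_1,\dots,\vartheta_d$ be a spanner of $\Theta_c$, embedded in $\mathbb R^D$. Each chosen pair yields $d+1$ probes, with policy $\pi$ and statistics

$$y_\omega,\quad\langle\Phi_\omega,\vartheta_1\rangle,\ \dots,\ \langle\Phi_\omega,\vartheta_d\rangle.$$

This gives $N$ probes $(\pi_i,T_i)$. In each episode, a probe $i$ of level $l$ is drawn with probability $p_i=2^{-l}/N$. With the remaining probability, the agent plays a fixed member of $\Pi_0$. The policy played therefore has conditional expected gap at most $2\epsilon$, and $p_i\ge1/(2N\sqrt M)$.

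### 4.3 Model estimation

Suppose the drawn probe is $(\pi,T)$, with $T$ at step $h$. For $j\le h$, let $U_j(x)$ be the mean of $T$ when $\pi$ is run in model $\hat\theta$ from state $x$ at step $j$. At each step $j<h$, the agent stores the transition measurement with test function $U_{j+1}$. If $T=y_\omega$, it also stores $\omega$. Call this list $\Omega(\hat\theta,\pi,T)$. It contains at most one measurement per step.

Using the samples $(\Phi,y)$ stored in episodes $s,\dots,m-1$, define

$$\Lambda_{s,m}=D^{-1}\mathbf I+\sum\Phi\Phi^\top,\qquad \mathcal C_{s,m}=\Big\{\theta\in\Theta:\big\|\theta-\Lambda_{s,m}^{-1}\textstyle\sum\Phi y\big\|^2_{\Lambda_{s,m}}\le9DL\Big\}.$$

When a run starts at episode $m$, take the smallest $s$ for which $\bigcap_{s'=s}^m\mathcal C_{s',m}$ is nonempty, and choose $\hat\theta$ in that intersection. Such an $s$ exists because $\mathcal C_{m,m}=\Theta$.

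### 4.4 Error monitoring

Number the episodes of a run by $t=1,2,\dots$. For each probe $i$, put

$$\xi_{t,i}=\frac{\mathbf 1\{i\text{ is drawn at }t\}}{\sqrt{p_i}}\big(T_i-\mathbb E^{\hat\theta,\pi_i}T_i\big),$$

$$S_{t,i}=\sum_{s\le t}\xi_{s,i},\qquad Q_{t,i}=\sum_{s\le t}\xi_{s,i}^2,\qquad \rho_{t,i}=\max\{\sqrt t,\ p_i^{-1/2}\}.$$

An *alarm* occurs at an even $t$ if, for some $i$, either $|S_{t,i}|>4L\rho_{t,i}$ or $Q_{t,i}>4L\rho_{t,i}^2$. For even $t$, define

$$C_{t,i}=\frac1n\Big(S_{t,i}^2-\sum_{j\le t/2}(\xi_{2j-1,i}-\xi_{2j,i})^2\Big). \tag{2}$$

The subtracted sum removes the contribution of the unknown noise variance.

### 4.5 Dual update

The *planned violation* in episode $m$ is $w_m=[\bar b-v_g(\hat\theta,\pi^m)]_+$. The multiplier grows with step size $1/Z(\epsilon)$, where $Z(\epsilon)=C_0L^3\epsilon M$ and $C_0\ge3$ is an absolute constant.

**Algorithm 1.** Initialize $\epsilon=N^2\Psi/M$, $\lambda=1$, $F=0$ and $\widehat C=0$. In each of the $\lfloor M/n\rfloor$ epochs $\mathcal E$, set $\bar b=(nH)^{-1}\sum_{m\in\mathcal E}b_m$. Repeat the following steps until the epoch is over.

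1. Choose $\hat\theta$ and build the probes.
2. Draw and play policies independently, storing samples, until an alarm occurs or the epoch ends. Call this run $I$.
3. If an alarm occurred, increase $F$ by one. If $I$ is the first run of its epoch, add $\sum_iC_{|I|,i}$ to $\widehat C$.
4. Multiply $\lambda$ by $1+\sum_{m\in I}w_m/Z(\epsilon)$.
5. While $N^2\max\{NF,\widehat C\}>\epsilon^2M$, double $\epsilon$ and reset $\lambda$ to $1$.

Play arbitrarily in the fewer than $n$ remaining episodes.

## 5 Main results

### 5.1 Linear kernel CMDP

**Theorem 3 (Upper bound).** Let Assumptions 1 and 2 hold, and let $C_0$ be a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\max\{\mathrm{DR}(M),\mathrm{CV}(M)\}\le\widetilde{\mathcal O}\Big(d^4H^4\Big[\min\big\{B^{1/3}M^{2/3},\sqrt{N_{\rm sw}M}\big\}+\bar B^{1/5}M^{3/5}+\bar B^{2/3}M^{1/3}\Big]\Big).$$

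If $b_m$ is constant in $m$, the same bound holds for $\sum_m[b_m-V_g^{\pi^m,m}]_+$.

The proof is in Appendix B. When $\bar B=B$, the bracket is at most $3B^{1/3}M^{2/3}$, compared with the $M^{3/4}$ dependence of Ding and Lavaei. This rate survives a polynomial overestimate of $B$. For instance, $\bar B=M^{1/3}$ gives $\Psi\le2M^{2/3}$, so that one choice attains $B^{1/3}M^{2/3}$ throughout $1\le B\le M^{1/3}$.

### 5.2 Tabular CMDP

A tabular CMDP satisfies Assumption 1 with $d=|\mathcal S|^2|\mathcal A|$, so Theorem 3 applies. The matching lower bound needs only a very small tabular model.

**Theorem 4 (Lower bound).** There are an absolute constant $c>0$ and a family of feasible CMDPs with the following property. The family has two states, two actions and $H=2$, its thresholds are constant in time, and it satisfies Assumption 1 with $d=3$.

Let $1\le\bar B\le M$. Suppose an algorithm has $\mathbb E\,\mathrm{DR}(M)\le M/16$ on every member with variation at most $\bar B$. Then, for every $B\in[0,\bar B]$, some member with variation at most $B$ has

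$$\mathbb E\,\mathrm{CV}(M)\ge c\big(B^{1/3}M^{2/3}+\bar B^{1/5}M^{3/5}+\bar B^{2/3}M^{1/3}\big).$$

The proof is in Appendix C. Taking $B=0$ gives two consequences.

- An algorithm with violation $\widetilde{\mathcal O}(M^{2/3})$ on stationary instances has linear regret at some variation $\widetilde{\mathcal O}(M^{1/3})$. The range $1\le B\le M^{1/3}$ is therefore maximal up to logarithms.
- An algorithm with violation $o(M)$ on stationary instances has linear regret at some variation $o(M)$. The ceiling in Assumption 2 therefore cannot be dropped.

## 6 Proof sketch

We suppress $d$, $H$ and logarithms in this section.

### 6.1 Dynamic regret

Let $\alpha_I$ be the length of run $I$ times the squared norm of its average prediction error. The probes bound the regret of episode $m$, measured against the epoch's average optimum, by $\lambda(3e_m-w_m)$. While $\epsilon$ is fixed,

$$\sum_me_m\lesssim\epsilon M+\epsilon^{-1}\sum_I\alpha_I+nB.$$

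A separate spanner at each level is what keeps the cost of drift linear in $B$.

The monitor $\widehat C$ estimates $\sum_I\alpha_I$ to within $F+\sqrt{M/n}+B/n$. By (1) and step 5, the errors $e_m$ therefore sum to at most a fraction of $Z(\epsilon)$. Step 4 makes $\sum\lambda w_m$ telescope, and this sum absorbs $\sum\lambda e_m$ wherever the errors occur. The regret is thus at most $Z(\epsilon)$.

### 6.2 Constraint violation

The same inequality keeps $\lambda$ below $4M$, so the planned violation is at most $Z(\epsilon)$ times a logarithm. The estimator gives $F+\sum_I\alpha_I\lesssim1+B^{2/3}M^{1/3}$ for the true $B$. Hence the doubling of $\epsilon$ stops at $\epsilon M\lesssim B^{1/3}M^{2/3}+\Psi$.

## 7 Conclusion

For fixed dimension and horizon, we have determined up to logarithms the cost of not knowing the variation of a feasible non-stationary CMDP. The cost is additive and changes form at $\bar B=M^{4/7}$. It is dominated by the minimax rate over a polynomial range of budgets. We leave open the optimal dependence on $d$ and $H$, an efficient implementation, and environments that react to the agent.

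## Appendix A Notation

From here on, $\lesssim$ hides only absolute constants that do not depend on $C_0$. The symbol $\widetilde{\mathcal O}$ hides absolute constants and powers of $\log(dHM/\delta)$.

For a run whose $t$-th episode is $m$, define

$$\mu_i(\theta)=\mathbb E^{\theta,\pi_i}T_i-\mathbb E^{\hat\theta,\pi_i}T_i,\qquad u_{t,i}=\sqrt{p_i}\,\mu_i(\theta^m),\qquad A_{t,i}=\sum_{s\le t}u_{s,i},$$

$$\alpha_I=\frac1{|I|}\sum_iA_{|I|,i}^2,\qquad \eta_I=\sum_{t\le|I|}\sum_iu_{t,i}^2.$$

Cauchy–Schwarz gives $\alpha_I\le\eta_I$. Put $G=\sum_I\min\{1,\eta_I\}$, where the sum is over all runs.

For the analysis, extend each run to the end of its epoch by fictitious episodes with the same probes. Given the history at the start of the run, the episodes of this extension are independent. The variable $\xi_{t,i}$ has mean $u_{t,i}$ and second moment at most $1$. It lies in an interval of length $p_i^{-1/2}$ that contains $0$. Also, $|u_{t,i}|\le\sqrt{p_i}$.

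## Appendix B Proof for the linear kernel CMDP case

Apply Lemma 14(a) to $S_{t,i}-A_{t,i}$, and Lemma 14(b) to the number of draws of probe $i$. A union bound over starting episodes, lengths and probes shows that, except with probability $3NM^2e^{-L}$, every run satisfies

$$|S_{t,i}-A_{t,i}|\le3L\rho_{t,i},\qquad Q_{t,i}\le 2t+L/p_i\le3L\rho_{t,i}^2\qquad\text{for all }t,i. \tag{3}$$

Below we use Lemma 14(a) another $N$ times, one side of Lemma 14(b) three times, and Lemma 14(c) $M$ times. The total failure probability is at most $9NM^2e^{-L}=\delta$. Pathwise statements are made on the event that all these bounds hold.

### B.1 Primal step

**Lemma 5 (Primal step).** Let episode $m$ belong to run $I$ and epoch $\mathcal E$. Put $\bar v=(nH)^{-1}\sum_{m'\in\mathcal E}V_r^{\pi^{\star,m'},m'}$ and

$$e_m=\operatorname{gap}(\pi^m)+\epsilon+\frac{8N^2\alpha_I}{\epsilon|I|}+5N\sqrt d\,\Delta(\mathcal E).$$

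Then

$$\bar v-v_r(\theta^m,\pi^m)\le\lambda(3e_m-w_m),\qquad[\bar b-v_g(\theta^m,\pi^m)]_+\le w_m+e_m.$$

*Proof.* For any pair $(\pi,\omega)$ and any $\theta\in\Theta$, the variable $\langle\Phi_\omega,\theta\rangle-y_\omega$ has mean zero in model $\theta$. Hence

$$\mathbb E^{\hat\theta,\pi}\langle\Phi_\omega,\theta-\hat\theta\rangle=\big(\mathbb E^{\hat\theta,\pi}-\mathbb E^{\theta,\pi}\big)\big[\langle\Phi_\omega,\theta\rangle-y_\omega\big].$$

Suppose $(\pi,\omega)$ is one of the chosen pairs. Expanding $\theta_c$ in the spanner of $\Theta_c$ bounds the absolute value of this expression by $2\sum_i|\mu_i(\theta)|$, summed over the pair's $d+1$ probes.

Now let $\pi\in\Pi_l$ be arbitrary. Apply Lemma 12(b) and expand each mean feature in its level-$l$ spanner. This gives

$$|v_\diamond(\theta,\pi)-v_\diamond(\hat\theta,\pi)|\le4\sum_{i\text{ of level }l}|\mu_i(\theta)|.$$

By Lemma 12(c), comparing $\mu_i(\theta^m)$ with its average over the run yields

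$$|\mu_i(\theta^m)|\le\frac{|A_{|I|,i}|}{|I|\sqrt{p_i}}+\sqrt d\,\Delta(\mathcal E).$$

Cauchy–Schwarz and the AM–GM inequality then give

$$|v_\diamond(\theta^m,\pi)-v_\diamond(\hat\theta,\pi)|\le4N\sqrt{\frac{2^l\alpha_I}{|I|}}+4N\sqrt d\,\Delta(\mathcal E)\le2^{l-1}\epsilon+\frac{8N^2\alpha_I}{\epsilon|I|}+4N\sqrt d\,\Delta(\mathcal E).$$

Take $l$ minimal with $\pi\in\Pi_l$, so that $2^{l-1}\epsilon\le\operatorname{gap}(\pi)+\epsilon$. For every $\pi$ and both values of $\diamond$, we obtain

$$|v_\diamond(\theta^m,\pi)-v_\diamond(\hat\theta,\pi)|\le\operatorname{gap}(\pi)+\zeta,\qquad\zeta:=\epsilon+\frac{8N^2\alpha_I}{\epsilon|I|}+4N\sqrt d\,\Delta(\mathcal E). \tag{4}$$

The choice $\pi=\pi^m$, $\diamond=g$ proves the second claim.

Inequality (4) also gives, for every $\pi$,

$$J(\theta^m,\pi)\le J(\hat\theta,\pi)+\operatorname{gap}(\pi)+\zeta=J(\hat\theta,\pi^m)+\operatorname{gap}(\pi^m)+\zeta.$$

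In a fixed model, a finite mixture of Markov policies has the same state–action marginals as some Markov policy (Derman and Strauch 1966). Let $\bar\pi$ correspond in model $\theta^m$ to the uniform mixture of $\pi^{\star,m'}$ over $m'\in\mathcal E$. Feasibility and Lemma 12(c) give

$$v_r(\theta^m,\bar\pi)\ge\bar v-\sqrt d\,\Delta(\mathcal E),\qquad v_g(\theta^m,\bar\pi)\ge\bar b-\sqrt d\,\Delta(\mathcal E).$$

Taking $\pi=\bar\pi$ above therefore yields

$$\bar v\le v_r(\hat\theta,\pi^m)-\lambda w_m+(1+\lambda)e_m.$$

By (4), $v_r(\hat\theta,\pi^m)\le v_r(\theta^m,\pi^m)+e_m$. The first claim follows because $2+\lambda\le3\lambda$. ∎

### B.2 Accuracy of the monitor

**Lemma 6 (Error within a run).** Every run satisfies $A_{|I|,i}^2/|I|\le81L^2$ for all $i$. At all times, $F\le G$ and $\sum_I\alpha_I\le81NL^2G$.

*Proof.* Let $\tau=|I|$, which is even. There was no alarm at $\tau-2$, so on every sample path

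$$|S_{\tau,i}|\le6L\rho_{\tau,i},\qquad Q_{\tau,i}\le6L\rho_{\tau,i}^2. \tag{5}$$

If $\tau p_i\ge1$, then (3) and (5) give $|A_{\tau,i}|\le9L\sqrt\tau$. Otherwise $A_{\tau,i}^2/\tau\le\tau p_i<1$. This proves the first claim. Together with $\alpha_I\le\eta_I$, it gives $\alpha_I\le81NL^2\min\{1,\eta_I\}$.

By (3), an alarm implies $|A_{\tau,i}|>L\rho_{\tau,i}\ge\sqrt\tau$ for some $i$. Then $\eta_I\ge\alpha_I>1$, so $F\le G$. ∎

**Lemma 7 (Moments of the stopped statistic).** Condition on the history at the start of an epoch. Let $\tau$ be the length of its first run, and let $f$ be the probability that this run has an alarm. Fix a probe and omit its index. Set

$$\alpha^\circ=\min\{A_n^2/n,\ 81L^2\},\qquad\sigma=\frac1n\sum_{j\le n/2}(u_{2j-1}-u_{2j})^2.$$

Then

$$|C_\tau|\le36L^2\max\{1,(np)^{-1}\},\qquad\mathbb EC_\tau^2\le(36L^2)^2,\qquad|\mathbb EC_\tau-\alpha^\circ|\le540L^2f+\sigma.$$

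*Proof.* This proof does not assume (3). The first bound follows from (5), since the subtracted sum in (2) is at most $2Q_\tau$. It implies the second bound when $np\ge1$.

Suppose $np<1$. Let $\nu\sim\mathrm{Bin}(n,p)$ count the draws of the probe in the extended run. The squares $\xi_t^2$ cancel in (2), so

$$|C_\tau|\le\frac4n\sum_{s<t\le n}|\xi_s\xi_t|\le\frac4{np}\binom\nu2.$$

We have $\binom\nu2^2=\binom\nu2+6\binom\nu3+6\binom\nu4$ and $\mathbb E\binom\nu j\le(np)^j/j!$. Hence $\mathbb EC_\tau^2\le28$.

For the mean, we distinguish two cases.

*Case 1: $|A_t|\le9L\sqrt n$ for all even $t\le n$.* By independence, the variances cancel in (2), so $\mathbb EC_n=A_n^2/n-\sigma=\alpha^\circ-\sigma$. Put $A'=A_n-A_\tau$. The same computation after the even stopping time $\tau$ gives

$$\mathbb E[C_n\mid\text{first }\tau\text{ episodes}]=C_\tau+\frac{2S_\tau A'+A'^2}{n}-\frac1n\sum_{\tau/2<j\le n/2}(u_{2j-1}-u_{2j})^2.$$

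The last subtracted term lies in $[0,\sigma]$, and $A'=0$ if there is no alarm. Also,

$$|A'|\le\min\{18L\sqrt n,\ n\sqrt p\}\le18Ln/\rho_n.$$

By (5), the middle term has absolute value at most $(216+324)L^2$. Taking expectations proves the claim.

*Case 2: $|A_t|>9L\sqrt n$ for some even $t\le n$.* Since $|A_t|\le n\sqrt p$, we have $np>1$, and so $\rho_t\le\sqrt n$. Chebyshev's inequality gives $|S_t|>4L\sqrt n$ with probability at least $1/2$. On that event an alarm occurs by time $t$, so $f\ge1/2$. Thus

$$|\mathbb EC_\tau-\alpha^\circ|\le(36+81)L^2\le234L^2f.\qquad∎$$

**Lemma 8 (Error certificate).** At the end of every run,

$$\Big|\widehat C-\sum_{I\text{ completed}}\alpha_I\Big|\lesssim NL^2F+N^2L^3\Psi^2/M.$$

*Proof.* All sums below are over the epochs begun so far and, where applicable, over probes.

For each probe index, apply Lemma 14(a) across epochs to $C_\tau-\mathbb EC_\tau$. There are at most $M/n$ terms, and $(np_i)^{-1}\le2N\sqrt{M/n}$. By Lemma 7, every partial sum has absolute value $\lesssim NL^3\sqrt{M/n}$. Adding over probes gives

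$$\Big|\widehat C-\sum\mathbb EC_\tau\Big|\lesssim N^2L^3\sqrt{M/n}.$$

Lemma 14(b) gives $\sum f\le2F+2L$. Consecutive values of $\mu_i$ differ by at most $\min\{1,\sqrt d\,\|\theta^m-\theta^{m-1}\|\}$, and $\sum_ip_i\le1$. Therefore $\sum\sigma\le\sqrt d\,B/n$. Lemma 7 now gives

$$\Big|\sum\mathbb EC_\tau-\sum\alpha^\circ\Big|\lesssim NL^2(F+L)+\sqrt d\,B/n.$$

If a run fills its epoch, then $\alpha_I=\sum_i\alpha_i^\circ$ by Lemma 6. Every other run ends with an alarm or directly follows one. There are at most $2F$ such runs, and they lie in at most $F$ epochs. Hence

$$\Big|\sum\alpha^\circ-\sum_I\alpha_I\Big|\lesssim NL^2F.$$

Add the three bounds and use (1). ∎

### B.3 Dual step

A *phase* is a maximal sequence of runs with the same $\epsilon$.

**Lemma 9 (Dual step).** In a phase with scale $\epsilon$ and $Z=Z(\epsilon)$,

$$\sum_m\big(\bar v-v_r(\theta^m,\pi^m)\big)\le Z,\qquad\sum_m[\bar b-v_g(\theta^m,\pi^m)]_+\le3LZ.$$

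Here $\bar v$ and $\bar b$ refer to the epoch containing $m$.

*Proof.* When the last run of the phase starts, step 5 ensures $N^2\max\{NF,\widehat C\}\le\epsilon^2M$. The initialization gives $N^4\Psi^2/M\le\epsilon^2M$. Apply Lemma 8 to all earlier runs and Lemma 6 to the last run. Summed over the phase, this yields

$$N^2\sum_I\alpha_I\lesssim L^3\epsilon^2M.$$

The scale never decreases, so Lemma 14(b) gives $\sum_m\operatorname{gap}(\pi^m)\le4\epsilon M+L$. By (1), the drift terms in $e_m$ sum to at most $5N\sqrt d\,nB\le15\epsilon M$. Hence $\sum_me_m\lesssim L^3\epsilon M$. Fix $C_0$ large enough that

$$\sum_me_m\le Z/6.$$

The multiplier starts the phase at $1$ and does not decrease within it. Let $\lambda_+$ be its value after the phase's last execution of step 4. That step gives $\sum_m\lambda w_m=Z(\lambda_+-1)$. By Lemma 5,

$$-M\le\sum_m\big(\bar v-v_r(\theta^m,\pi^m)\big)\le\frac{\lambda_+Z}2-Z(\lambda_+-1)=Z-\frac{\lambda_+Z}2.$$

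This proves the first claim. It also gives $\lambda_+\le2+2M/Z\le4M$.

Every run has $\sum_{m\in I}w_m\le n\le Z$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we obtain $\sum_mw_m\le2Z\log\lambda_+\le2LZ$. The second claim follows from Lemma 5. ∎

### B.4 Proof of Theorem 3

Let $\epsilon_*$ be the largest scale used. It is either the initial scale or the result of a doubling in step 5. In both cases, Lemmas 6 and 8 give

$$\epsilon_*^2M\lesssim N^3L^2G+N^4L^3\Psi^2/M.$$

Lemma 11 gives $G\lesssim HD^2L^2K$, where $K\le1+\min\{(2M)^{1/3}B^{2/3},N_{\rm sw}\}$. Since $N=\widetilde{\mathcal O}(d^2H)$ and $\sqrt M\le\Psi$,

$$Z(\epsilon_*)\le\widetilde{\mathcal O}\Big(d^4H^3\big[\min\{B^{1/3}M^{2/3},\sqrt{N_{\rm sw}M}\}+\Psi\big]\Big).$$

The values of $Z$ over all phases sum to at most $2Z(\epsilon_*)$. Over a complete epoch, $H\bar v$ sums to the total optimal value and $H\bar b$ sums to the total threshold. The leftover episodes cost at most $nH\le3H\Psi$. Lemma 9 therefore gives

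$$\mathrm{DR}(M)\le2HZ(\epsilon_*)+3H\Psi,\qquad\mathrm{CV}(M)\le6HLZ(\epsilon_*)+3H\Psi.$$

If $b_m$ is constant, then $H\bar b=b_m$ in every epoch. The second bound then applies to the sum of positive parts. ∎

## Appendix C Proof of the lower bound

### C.1 The instances

The states are $\pm1$ and the actions are $0,1$. Fix $\kappa\in(0,1/4]$ and a path $z\in[-1,1]^M$. At step 1 of episode $m$:

- action $0$ earns reward $0$ and leads to state $+1$ with probability $(1+\kappa)/2$;
- action $1$ earns reward $1$ and leads to state $+1$ with probability $(1+z_m)/2$.

The utility at step 2 is $\mathbf 1\{x_2=+1\}$. All other rewards and utilities vanish, and $b_m=(1+\kappa)/2$.

Assumption 1 holds with

$$\psi(x,a,x')=\tfrac12\big(1,\ x'(1-a),\ x'a\big),\qquad\varphi(x,a)=2^{-1/2}\big(a,\ \mathbf 1\{x=+1\},\ 0\big).$$

The nonzero parameters are $\theta_1^m=(1,\kappa,z_m)$, $\theta_2^m=(1,0,0)$, $\theta^m_{r,1}=(\sqrt2,0,0)$ and $\theta^m_{g,2}=(0,\sqrt2,0)$. Action $0$ is always feasible, and the variation is $\sum_m|z_m-z_{m-1}|$.

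If $\pi^m$ chooses action $1$ at step 1 with probability $q_m$, then

$$\mathrm{DR}(M)=\sum_m\big(\mathbf 1\{z_m\ge\kappa\}-q_m\big),\qquad\mathrm{CV}(M)=\Big[\sum_mq_m\frac{\kappa-z_m}2\Big]_+.$$

Let $Y_m\in\{\pm1\}$ be the state that action $1$ would produce. Given $z$, these variables are independent with means $z_m$. For fixed $\kappa$, the sequence $(q_m)$ is a function of $Y$ and of randomness independent of $(z,Y)$.

Below, "blocks of length $k$" are consecutive intervals covering $[M]$, the last of which may be shorter.

**Lemma 10 (Hidden feasibility).** Suppose a random path $z$ satisfies the following conditions.

1. Its variation exceeds $\bar B$ with probability at most $1/16$.
2. $\mathbb E\,\#\{m:z_m\ge\kappa\}\ge M/4$.
3. The marginal law of $Y$ is within total variation distance $1/16$ of the uniform law.

Then any algorithm as in Theorem 4 has $\mathbb E\,\mathrm{CV}(M)\ge\kappa M/32$ on the stationary instance $z\equiv0$.

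*Proof.* Since $\mathrm{DR}(M)\le M$, condition 1 bounds the expected regret under the random path by $M/8$. Condition 2 then gives $\mathbb E\sum_mq_m\ge M/8$. Under $z\equiv0$, the law of $Y$ is uniform, so condition 3 gives $\mathbb E\sum_mq_m\ge M/16$. On that instance, the violation equals $\frac\kappa2\sum_mq_m$. ∎

### C.2 The term $\bar B^{1/5}M^{3/5}$

Let $\kappa=\frac14\bar B^{1/5}M^{-2/5}$ and $k=\lceil2\kappa M/\bar B\rceil$. On each block of length $k$, independently set $z\equiv\kappa$ or $z\equiv-\kappa$ with equal probability. The variation is at most $2\kappa M/k\le\bar B$, so conditions 1 and 2 hold.

If $k=1$, then $Y$ is exactly uniform. Otherwise $k\le4\kappa M/\bar B$, and hence $Mk\kappa^4\le1/256$. On a block of length $j\le k$, the likelihood ratio with respect to the uniform law has second moment

$$\tfrac12\big[(1+\kappa^2)^j+(1-\kappa^2)^j\big]\le\cosh(j\kappa^2)\le e^{j^2\kappa^4/2}.$$

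Multiplying over blocks gives $\chi^2\le e^{Mk\kappa^4/2}-1\le1/256$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, so condition 3 holds. Lemma 10 gives violation at least $\bar B^{1/5}M^{3/5}/128$.

### C.3 The term $\bar B^{2/3}M^{1/3}$

Here rare spikes cancel every correlation that the flat blocks create.

Let $\kappa=2^{-10}(\bar B/M)^{2/3}$ and $k=\lceil\kappa^{-1/2}\rceil$, so that $k\kappa\le2\sqrt\kappa\le1$. On each block of length $k$, independently choose one of the following patterns with probability proportional to its weight.

- *Flat, with weight $1$.* Set $z\equiv\kappa$ or $z\equiv-\kappa$ with equal probability.
- *Spikes on $R$, with weight $\kappa^{|R|}$,* for each nonempty subset $R$ of the block with even size. Set $z=0$ outside $R$. On $R$, use uniform signs conditioned to have product $-1$.

The total weight is at most $\cosh(k\kappa)<2$. The flat pattern thus has probability at least $1/2$, which gives condition 2.

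For a nonempty subset $R'$ of a block, $\mathbb E\prod_{m\in R'}Y_m=\mathbb E\prod_{m\in R'}z_m$. Under the flat pattern, this moment is $\kappa^{|R'|}$ if $|R'|$ is even and $0$ otherwise. Under spikes on $R$, it is $-1$ if $R'=R$ and $0$ otherwise. The weighted contributions cancel. All nonconstant Fourier coefficients of the law of $Y$ therefore vanish, so $Y$ is exactly uniform. This gives condition 3.

To bound the variation, pad each block with a zero at both ends. A flat block then costs $2\kappa$, and spikes on $R$ cost at most $2|R|$. The expected cost of a block is at most

$$2\kappa+2\sum_R|R|\kappa^{|R|}\le2\kappa+2k\kappa\sinh(k\kappa)\le12\kappa.$$

There are at most $M\sqrt\kappa+1$ blocks. The expected variation is thus at most $12M\kappa^{3/2}+12\kappa\le\bar B/16$, and Markov's inequality gives condition 1. Lemma 10 yields violation at least $2^{-15}\bar B^{2/3}M^{1/3}$.

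### C.4 The term $B^{1/3}M^{2/3}$

Assume $B>0$. Use the random path of Section C.2 with $k=\lceil(M/B)^{2/3}\rceil$ and $\kappa=1/(8\sqrt k)$. Every realization has variation at most $2\kappa M/k\le B$.

Put $q_m^\pm=\mathbb E[q_m\mid z_m=\pm\kappa]$. The two conditional laws of $Y$ differ on a single block. Their relative entropy is at most

$$k\kappa\log\frac{1+\kappa}{1-\kappa}\le3k\kappa^2=\frac3{64}.$$

Pinsker's inequality gives $q_m^+-q_m^-\le1/4$. The regret hypothesis gives $\sum_m(q_m^++q_m^-)\ge7M/8$. Hence $\sum_mq_m^-\ge M/4$, and

$$\mathbb E\,\mathrm{CV}(M)=\frac\kappa2\sum_mq_m^-\ge\frac{\kappa M}8\ge\frac{B^{1/3}M^{2/3}}{64\sqrt2}.$$

Some realization of the path attains at least this expected violation.

Stationary instances belong to every variation class. The largest of the three lower bounds is at least their average, which proves Theorem 4. ∎

## Appendix D Model prediction error

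**Lemma 11 (Prediction error under unknown variation).** We have $G\lesssim HD^2L^2K$ for some $K\le1+\min\{(2M)^{1/3}B^{2/3},N_{\rm sw}\}$.

*Proof.*

*Step 1: a partition.* Call an interval $W$ *quiet* if $|W|\Delta(W)^2\le1$. Partition $[M]$ greedily into $K$ maximal quiet intervals. For each interval but the last, adding the next episode gives an interval $W^+$ with $|W^+|\Delta(W^+)^2>1$. These extended intervals involve disjoint sets of increments, so $K-1\le N_{\rm sw}$. By Hölder's inequality,

$$K-1\le\sum|W^+|^{1/3}\Delta(W^+)^{2/3}\le(2M)^{1/3}B^{2/3}.$$

*Step 2: confidence sets.* There are at most $HM$ samples, each with $\|\Phi\|_2^2\le d$. Hence, for all $s\le m$,

$$\log\det(D\Lambda_{s,m})\le D\log(1+dHM)\le DL. \tag{6}$$

Let $W$ be a quiet interval with first episode $s_0$, and put $\theta^\circ=\theta^{s_0}$. The samples of one episode use distinct components. Writing $m'$ for the episode of a sample, we have

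$$\sum_{\text{samples in }W}\langle\Phi,\theta^{m'}-\theta^\circ\rangle^2\le d\,|W|\,\Delta(W)^2\le d. \tag{7}$$

For $s_0\le s\le m$ with $m\in W$, the samples of episodes $s,\dots,m-1$ satisfy

$$\sum\Phi y-\Lambda_{s,m}\theta^\circ=\sum\Phi\big(y-\langle\Phi,\theta^{m'}\rangle\big)+\sum\Phi\langle\Phi,\theta^{m'}-\theta^\circ\rangle-D^{-1}\theta^\circ.$$

We bound the three terms in the $\Lambda_{s,m}^{-1}$-norm.

- The first is at most $\sqrt{DL}$, by (6) and Lemma 14(c), applied once for each starting episode $s$.
- The second is at most $\sqrt d$, by (7) and the inequality $\|\sum_j\Phi_jc_j\|^2_{\Lambda^{-1}}\le\sum_jc_j^2$, which holds whenever $\Lambda\succeq\sum_j\Phi_j\Phi_j^\top$.
- The third is at most $1$, because $\|\theta^\circ\|_2^2\le D$.

Thus $\theta^\circ\in\mathcal C_{s,m}$ for all such $s$. A run starting at $m\in W$ therefore selects $\hat\theta\in\mathcal C_{s_0,m}$, and

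$$\|\hat\theta-\theta^\circ\|^2_{\Lambda_{s_0,m}}\le36DL. \tag{8}$$

*Step 3: realized errors.* Let $X_m\in[0,H]$ be the sum of $\langle\Phi,\theta^m-\hat\theta\rangle^2$ over the samples of episode $m$, and put $X_I=\sum_{m\in I}X_m$.

For a run $I=[m,m'')$ contained in $W$, let $\beta_I$ be the sum of $\langle\Phi,\hat\theta-\theta^\circ\rangle^2$ over its samples. If $\Lambda'\succeq\Lambda\succ0$, all eigenvalues of $\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ are at least one. Hence $\det\Lambda'/\det\Lambda\ge\|x\|^2_{\Lambda'}/\|x\|^2_\Lambda$ for $x\neq0$. With (8), this gives

$$\frac{\det\Lambda_{s_0,m''}}{\det\Lambda_{s_0,m}}\ge1+\frac{\beta_I}{36DL}.$$

Take logarithms, sum over the runs in $W$, and use (6) together with $\min\{x,1\}\le2\log(1+x)$. We obtain

$$\sum_{I\subseteq W}\min\{\beta_I,36DL\}\le72D^2L^2.$$

By (7) and $(x+y)^2\le2x^2+2y^2$, it follows that $\sum_{I\subseteq W}\min\{H,X_I\}\lesssim D^2L^2$. At most $K-1$ runs cross a boundary of the partition. Therefore

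$$\sum_I\min\{H,X_I\}\lesssim D^2L^2K. \tag{9}$$

*Step 4: expected errors.* Let $\mathbb E_m$ condition on the history before the draw in episode $m$. Lemma 12(a) and Cauchy–Schwarz give $\eta_I\le H\sum_{m\in I}\mathbb E_mX_m$.

Let $\chi_m$ indicate that the values of $X$ in the earlier episodes of the current run sum to at most $H$. This indicator is predictable, and $\sum_{m\in I}\chi_mX_m\le2\min\{H,X_I\}$. If $X_I\le H$, then $\chi_m=1$ throughout $I$. Lemma 14(b) now gives

$$G\le\#\{I:X_I>H\}+H\sum_m\chi_m\mathbb E_mX_m\le(1+4H)\sum_I\min\{H,X_I\}+2H^2L.$$

Combining this with (9) completes the proof. ∎

## Appendix E Auxiliary lemmas

**Lemma 12 (Simulation identities).** Let $\theta,\hat\theta\in\Theta$, let $\pi$ be a policy, and let $T$ be a statistic.

(a) We have
$$\mathbb E^{\theta,\pi}T-\mathbb E^{\hat\theta,\pi}T=\sum_{\omega\in\Omega(\hat\theta,\pi,T)}\mathbb E^{\theta,\pi}\langle\Phi_\omega,\theta-\hat\theta\rangle.$$

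(b) For each $\diamond$, there are measurements $\omega_c$, one for each component, such that
$$|v_\diamond(\theta,\pi)-v_\diamond(\hat\theta,\pi)|\le\sum_c\big|\mathbb E^{\hat\theta,\pi}\langle\Phi_{\omega_c},\theta-\hat\theta\rangle\big|.$$

(c) Both $\theta\mapsto\mathbb E^{\theta,\pi}T$ and $\theta\mapsto v_\diamond(\theta,\pi)$ are $\sqrt d$-Lipschitz on $\Theta$ with respect to $\|\cdot\|$.

*Proof.* For (a), let $T$ be at step $h$, and use the functions $U_j$ of Section 4.3. For $j<h$, their Bellman recursion in model $\hat\theta$ gives

$$\mathbb E^{\theta,\pi}[U_{j+1}(x_{j+1})-U_j(x_j)]=\mathbb E^{\theta,\pi}\langle\phi_{U_{j+1}}(x_j,a_j),\theta_j-\hat\theta_j\rangle.$$

The quantity $\mathbb E^{\theta,\pi}[T-U_h(x_h)]$ vanishes if $T$ is a known function of $(x_h,a_h)$. It equals $\mathbb E^{\theta,\pi}\langle\Phi_\omega,\theta-\hat\theta\rangle$ if $T=y_\omega$. Add these identities and use $U_1(x_1)=\mathbb E^{\hat\theta,\pi}T$.

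For (b), let $U_h$ instead be the $\diamond$-value function of $\pi$ in model $\theta$, divided by $H$, with $U_{H+1}=0$. Telescoping along a trajectory of model $\hat\theta$ gives

$$v_\diamond(\theta,\pi)-v_\diamond(\hat\theta,\pi)=\sum_h\mathbb E^{\hat\theta,\pi}\Big[\tfrac1H\langle\varphi(x_h,a_h),\theta_{\diamond,h}-\hat\theta_{\diamond,h}\rangle+\langle\phi_{U_{h+1}}(x_h,a_h),\theta_h-\hat\theta_h\rangle\Big].$$

Part (c) follows from (a) and (b), because $\|\Phi_\omega\|_2\le\sqrt d$ and no component occurs twice. ∎

**Lemma 13 (Spanners; Awerbuch and Kleinberg 2008).** Every nonempty bounded subset of a $d$-dimensional space has a spanner, with repeated elements allowed.

*Proof.* Work in the span of the set. Choose a basis from the set whose absolute determinant is at least half the supremum. Cramer's rule bounds all coefficients by $2$. Pad the list to length $d$. ∎

**Lemma 14 (Concentration).** Each bound below holds simultaneously for all partial sums.

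(a) *(Freedman 1975.)* Let $X_j$ be martingale differences with $|X_j|\le R$ and total conditional variance at most $V$. With probability at least $1-2e^{-L}$,
$$\Big|\sum X_j\Big|\le\sqrt{2VL}+\tfrac23RL.$$

(b) Let $X_j\in[0,R]$ be adapted, with conditional means $\bar X_j$. Each of the inequalities
$$\sum X_j\le2\sum\bar X_j+RL,\qquad\sum\bar X_j\le2\sum X_j+2RL$$
holds with probability at least $1-e^{-L}$.

(c) *(Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 1.)* Let $\Phi_j$ be predictable vectors, and let $y_j\in[0,1]$ have conditional means $\bar y_j$. For a fixed $\Lambda_0\succ0$, put $\Lambda=\Lambda_0+\sum\Phi_j\Phi_j^\top$. With probability at least $1-e^{-L}$,
$$\Big\|\sum\Phi_j(y_j-\bar y_j)\Big\|^2_{\Lambda^{-1}}\le\frac14\log\frac{\det\Lambda}{\det\Lambda_0}+\frac L2.$$

*Proof of (b).* Rescale so that $R=1$. By convexity, the conditional means of $e^{X_j}$ and $e^{-X_j}$ are at most $e^{2\bar X_j}$ and $e^{-\bar X_j/2}$, respectively. Apply Ville's inequality to the two resulting nonnegative supermartingales. ∎
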